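# A ONE-INDUCTION PROOF OF THE REGRET BOUND FOR POSTERIOR BEST RESPONSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that has watched an unknown partner can best-respond to its posterior over partner types. Anonymous (2027) bounds the regret of this response by the conflict among the types times the posterior odds against the truth, and shows that with high probability it decays exponentially in the observed evidence. That proof builds a martingale for each rival type, treats its singular steps separately, derives a moment bound and applies Markov's inequality. We replace these steps with one short induction on the number of observations. The induction uses only that the unnormalised posterior after one observation is the prior for the rest, and it contains no division, auxiliary process or singular case. It proves the whole theorem with the same hypotheses and constants. We also show that the failure probability in the theorem cannot be lowered.

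## 1 INTRODUCTION

An agent that joins an unfamiliar teammate must work out from behaviour alone how to cooperate with it. Type-based methods keep a posterior over candidate partners and respond to it (Albrecht et al., 2016). For one such method, test-time best response, Anonymous (2027, Theorem 1) proves a regret guarantee after finitely many observations. We call that paper *the source*. The difficulty in its theorem is that the evidence against a wrong type is random: it depends on the states visited, and hence on the very actions being used as data.

The usual tool for this difficulty is normalisation. One divides each step by its Bhattacharyya coefficient to obtain a martingale, as the source does, or equivalently a new probability measure (Vovk, 1987; 2007; Hutter & Muchnik, 2007). Either way one builds a process for each rival and must define it where the coefficient vanishes. Backward integration avoids the construction in a related problem from differential privacy (Lécuyer, 2021), but it is stated for two hypotheses and a budget respected on every path. Each of these arguments ends in a moment bound, which must still be pooled over rivals and converted into a probability (Appendix A discusses them further).

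Our question is: *can the failure probability be bounded directly, one observation at a time?* It can, if the claim is put in a form that Bayes' rule preserves. We contribute: (1) such a form, Lemma 1, with a short inductive proof; (2) the full theorem, by one choice of weights in that lemma; (3) a refinement in which rivals that do not conflict with the truth need no evidence; (4) an example showing that the theorem's probability bound is sharp.

## 2 Preliminaries

**Interactions.** There are $n\ge2$ partner types $\tau_1,\dots,\tau_n$. Each maps a history $h$ to a distribution $\tau_i(\cdot\mid h)$ on a finite or countable action set. The true type is $\theta$, and the others are its *rivals*. An *interaction of length $N$* produces a transcript $(h_1,a_1,\dots,h_N,a_N)$. The history $h_t$ is drawn from an arbitrary probability kernel given everything before it, and then $a_t\sim\tau_\theta(\cdot\mid h_t)$. The kernels absorb the environment, the controlled agent (the *ego*) and any resets between episodes. Histories may lie in any measurable space.

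We write $\mathbb P_\theta$ for the law of the transcript. Substituting a fixed pair $(h_1,a_1)$ into the later kernels gives an interaction of length $N-1$, and this defines $\mathbb P_\theta(\cdot\mid h_1,a_1)$ for every pair.

**Regret and conflict.** An ego policy $\pi$ earns a finite return $V(\pi,\tau_k)$ with type $k$. Fix a best response $\mathrm{BR}(\tau_k)$ to each type and, as in the source, put

$$\mathrm{Reg}_{\tau_k}(\pi)=V(\mathrm{BR}(\tau_k),\tau_k)-V(\pi,\tau_k)\ \ge 0,$$

$$\kappa(\theta\to k)=\mathrm{Reg}_{\tau_k}(\mathrm{BR}(\tau_\theta)),\qquad \bar\kappa_\theta=\max_{k\ne\theta}\kappa(\theta\to k).$$

**Posterior and evidence.** Let $p$ be a prior with $p_\theta>0$. The likelihoods, the posterior and the odds against the truth are

$$L_i=\prod_{t\le N}\tau_i(a_t\mid h_t),\qquad b_N(i)\propto p_iL_i,\qquad O_N=\frac{1-b_N(\theta)}{b_N(\theta)}=\frac{\sum_{i\ne\theta}p_iL_i}{p_\theta L_\theta}.$$

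Almost surely $L_\theta>0$, and pointwise statements about the posterior refer to such transcripts. The Bhattacharyya coefficient at step $t$ and the *evidence* against rival $i$ are

$$\rho_t(i)=\sum_a\sqrt{\tau_\theta(a\mid h_t)\,\tau_i(a\mid h_t)},\qquad D_N(i)=-\sum_{t\le N}\log\rho_t(i)\in[0,\infty].$$

Let $\mathcal E_d$ be the event that $D_N(i)\ge d$ for every rival, that is, $\prod_{t\le N}\rho_t(i)\le e^{-d}$ for every rival. Finally, let $S_\theta=\sum_{i\ne\theta}\sqrt{p_i/p_\theta}$. We assume $S_\theta>0$, since otherwise the posterior is concentrated on the truth and its best response has zero regret.

## 3 Method: Induction on the First Observation

§3.1 reduces large regret to a linear inequality among likelihoods, §3.2 bounds the probability of any such inequality, and §3.3 combines the two. Appendix B gives every proof in full.

### 3.1 When can the posterior response go wrong?

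A best response to the posterior has posterior-average regret no larger than that of $\mathrm{BR}(\tau_\theta)$, which incurs regret only with rivals. It can therefore do badly with the true partner only if the rivals together *outweigh* the truth, meaning that

$$u_\theta L_\theta\ \le\ \sum_{i\ne\theta}u_iL_i \tag{1}$$

for suitable non-negative weights $u$.

### 3.2 How often the truth is outweighed

**Lemma 1 (outweighed truth).** *Take any interaction of length $N\ge0$, any weights $u_1,\dots,u_n\ge0$, and any event $B$ on which (1) holds. Then, with $\sup\emptyset=0$,*

$$u_\theta\,\mathbb P_\theta(B)\ \le\ \sum_{i\ne\theta}\sqrt{u_\theta u_i}\ \sup_B\prod_{t\le N}\rho_t(i). \tag{2}$$

Two features of this statement make the induction short. The weights are unnormalised, so observing an action merely multiplies each weight by that type's probability of the action, and a weight of zero needs no special care. The supremum takes the place of a fixed evidence threshold, so no remaining budget has to be tracked. When (2) is written for each possible first action and summed, the factor $\rho_1(i)$ appears by its definition.

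### 3.3 From weights to regret

**Theorem 1 (regret of the posterior response; Anonymous, 2027).** *Suppose $\pi_b$ maximises $\sum_i b_N(i)V(\pi,\tau_i)$ over ego policies $\pi$.*

*(i) Its regret satisfies*

$$\mathrm{Reg}_{\tau_\theta}(\pi_b)\ \le\ b_N(\theta)^{-1}\sum_{k\ne\theta}b_N(k)\,\kappa(\theta\to k)\ \le\ \bar\kappa_\theta\,O_N.$$

*(ii) Whenever $d\ge0$ and $0<\eta\le1$,*

$$\mathbb P_\theta\big(\mathcal E_d\ \text{ and }\ \mathrm{Reg}_{\tau_\theta}(\pi_b)>\bar\kappa_\theta S_\theta^2e^{-2d}/\eta^2\big)\ \le\ \eta.$$

Part (i) is the comparison of §3.1. Part (ii) is Lemma 1 with the prior as weights, after rescaling the weight of the truth. Putting the conflicts into the weights as well gives more.

**Corollary 1 (one threshold per rival).** *For $r>0$ and any thresholds $d_i\ge0$,*

$$\mathbb P_\theta\big(D_N(i)\ge d_i\text{ for all }i\ne\theta,\ \ \mathrm{Reg}_{\tau_\theta}(\pi_b)\ge r\big)\ \le\ \sum_{i\ne\theta}\sqrt{\frac{\kappa(\theta\to i)\,p_i}{r\,p_\theta}}\;e^{-d_i}.$$

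This matters for exact ties, which the source reports in its experiments. A rival that agrees with the truth at every visited history makes $\mathcal E_d$ fail for all $d>0$. If that rival has zero conflict, one may take $d_i=0$ in Corollary 1 and it contributes nothing.

## 4 Comparison

### 4.1 Baselines

The source's proof is the only earlier proof of Theorem 1 that we know. A stronger baseline can be assembled from the literature by replacing its martingale calculation with Vovk's measure, as used by Hutter & Muchnik (2007, Lemma 4). For each rival, introduce a partner that plays $\sqrt{\tau_\theta\tau_i}/\rho_t(i)$, and plays arbitrarily where $\rho_t(i)=0$. Its transcript law has total mass one, which yields a moment bound for $\sqrt{L_i/L_\theta}$ on $\mathcal E_d$. Then pool the rivals and apply Markov's inequality. This is the simplest route we can assemble from earlier arguments.

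### 4.2 Results

**RQ1: Which steps disappear?** Table 1 lists what each proof of part (ii) needs. Ours keeps one argument over time and one scalar inequality, both of which the baselines also need, and drops the rest. The case $\rho_t(i)=0$ cannot simply be assumed away in the baselines, since it arises whenever two deterministic partners disagree.

Table 1: **Steps in the proof of part (ii).**

| step | source | with Vovk's measure | this paper |
|---|---|---|---|
| construct a process for each rival | yes | yes | no |
| treat $\rho_t(i)=0$ separately | yes | yes | no |
| express the likelihood ratio through that process | yes | yes | no |
| argue over time | product has mean one | law has mass one | inductive step |
| bound a moment of the odds | yes | yes | no |
| use $\sqrt{\sum x_i}\le\sum\sqrt{x_i}$ | yes | yes | base case |
| apply Markov's inequality | yes | yes | no |

**RQ2: Could a proof without Markov's inequality give a better constant?** The source attributes the factor $1/\eta^2$ to that inequality. In fact the factor is forced by the problem.

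**Proposition 1 (sharpness).** *Fix a prior with all $p_i>0$ and numbers $0<q<\eta\le1$. For every sufficiently large $d$ there is a one-step game with $N=1$ in which the event of Theorem 1(ii) has probability at least $q$.*

Thus the bound $\eta$ cannot be replaced by any smaller number valid for all games and all $d$.

## 5 Limitations and Conclusion

The theorem belongs to the source, and our proof of part (i) is its comparison argument written in one line. The simplification is in part (ii). Against the assembled baseline of §4.1, the saving lies mainly in constructions and cases, and less in length. Lemma 1 and Corollary 1 could also be obtained by normalisation, so our claim concerns the formulation and its direct proof. Like the original theorem, ours assumes an exact best response and a partner inside the hypothesis class.

Under those assumptions the guarantee rests on three facts: the posterior response does at least as well on average as $\mathrm{BR}(\tau_\theta)$, the square root is subadditive, and the posterior after one observation is the prior for the rest.

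## Reproducibility statement

§2 and Appendix B contain everything needed to check the results. No proof invokes a result from the source or from any other reference.

## AI use statement

This paper, including its proofs, was written by an AI language model. The proofs have not been machine-checked.

## References

Stefano V. Albrecht, Jacob W. Crandall, and Subramanian Ramamoorthy. Belief and truth in hypothesised behaviours. *Artificial Intelligence*, 235:63–94, 2016.

Anonymous. Test-time policy improvement for coordination with unseen partners. Submission to the *International Conference on Learning Representations (ICLR)*, 2027.

Vitaly Feldman and Tijana Zrnic. Individual privacy accounting via a Rényi filter. *arXiv preprint arXiv:2008.11193*, 2020.

Martin Hellman and Josef Raviv. Probability of error, equivocation, and the Chernoff bound. *IEEE Transactions on Information Theory*, 16:368–372, 1970.

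Marcus Hutter. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. In *Conference on Computational Learning Theory (COLT)*, 2002.

Marcus Hutter and Andrej Muchnik. On semimeasures predicting Martin-Löf random sequences. *arXiv preprint arXiv:0708.2319*, 2007.

Donald E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29, 1975.

Mathias Lécuyer. Practical privacy filters and odometers with Rényi differential privacy and applications to differentially private deep learning. *arXiv preprint arXiv:2103.01379*, 2021.

Hyun-Young Park and Si-Hyeon Lee. Optimal regret exponents for Bayesian statistical decision problems. *arXiv preprint arXiv:2606.08895*, 2026.

Vladimir Vovk. On a randomness criterion. *Soviet Mathematics Doklady*, 35, 1987.

Vladimir Vovk. Merging of opinions in game-theoretic probability. *arXiv preprint arXiv:0705.0372*, 2007.

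Stephen Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 32(5), 2004.

## A Related work

**Normalised geometric means.** Vovk (1987) uses the normalised geometric mean of two predictive distributions, and Vovk (2007, Theorem 2) gives an exact pathwise identity for it with a separate treatment of the singular cases. Hutter & Muchnik (2007) use the construction to bound an exponential moment of summed Hellinger distances. Away from singular steps, the source's martingale is the density of this measure with respect to the true law. Sums of square roots of prior masses, as in $S_\theta$, are central to the martingale approach to posterior consistency of Walker (2004).

**Adaptive composition.** Feldman & Zrnic (2020, Theorem 3.1) prove by a supermartingale that adaptively chosen Rényi budgets compose. Lécuyer (2021, Theorem 1) reproves this by integrating out one round at a time, and that is the earlier proof closest in technique to ours. It bounds a divergence of order above one between two laws, under a budget that holds on every path. Lemma 1 inducts on the probability itself, carries all rivals at once and constrains only the paths in $B$. Bounding a sum over paths by the largest product of one-step sums is also an old idea. For example, the estimator of Knuth (1975) shows that the number of leaves of a tree is at most the largest product of branching degrees along a path.

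**Bayesian decisions and testing.** The comparison behind part (i) appears in the source's Proposition 1 and earlier, for mixtures of environments, in Hutter (2002). The base case of Lemma 1 is a version for several rivals of $\min(x,y)\le\sqrt{xy}$, the inequality behind the classical Bhattacharyya error bound (see Hellman & Raviv, 1970). Park & Lee (2026) find the exact asymptotic exponent of Bayes regret for conditionally i.i.d. observations, whereas Theorem 1 concerns finitely many dependent ones.

## B Proofs

Sums over $i$ in this appendix range over the rivals $i\ne\theta$.

*Proof of Lemma 1.* We induct on $N$, for all interactions, weights and events at once. For $N=0$ all products equal one. Either $B$ is empty and there is nothing to prove, or (1) gives

$$u_\theta^2\ \le\ \sum_i u_\theta u_i\ \le\ \Big(\sum_i\sqrt{u_\theta u_i}\Big)^2,$$

and (2) follows by taking square roots.

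For $N\ge1$, fix $h_1$ and abbreviate $\tau_k(a\mid h_1)$ to $\tau_k(a)$. Let $m_i$ be the supremum of $\prod_{t=2}^N\rho_t(i)$ over the transcripts in $B$ that begin with $h_1$. For each action $a$, the continuations of $(h_1,a)$ that complete a transcript in $B$ satisfy (1) with length $N-1$ and weights $u_k\tau_k(a)$. By induction,

$$u_\theta\,\tau_\theta(a)\,\mathbb P_\theta(B\mid h_1,a)\ \le\ \sum_i\sqrt{u_\theta u_i}\,\sqrt{\tau_\theta(a)\tau_i(a)}\ m_i .$$

Summing over $a$, and then using that $\rho_1(i)$ depends only on $h_1$,

$$u_\theta\,\mathbb P_\theta(B\mid h_1)\ \le\ \sum_i\sqrt{u_\theta u_i}\ \rho_1(i)\,m_i\ \le\ \sum_i\sqrt{u_\theta u_i}\ \sup_B\prod_{t\le N}\rho_t(i).$$

Averaging over $h_1$ gives (2). □

*Proof of Theorem 1.* (i) Regrets are non-negative and $\pi_b$ minimises their posterior average. Comparing it with $\mathrm{BR}(\tau_\theta)$,

$$b_N(\theta)\,\mathrm{Reg}_{\tau_\theta}(\pi_b)\ \le\ \sum_{k=1}^n b_N(k)\,\mathrm{Reg}_{\tau_k}(\pi_b)\ \le\ \sum_i b_N(i)\,\kappa(\theta\to i)\ \le\ \bar\kappa_\theta\,(1-b_N(\theta)).$$

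Divide by $b_N(\theta)$.

(ii) Put $c=S_\theta^2e^{-2d}/\eta^2>0$. By (i), $O_N\le c$ implies regret at most $\bar\kappa_\theta c$. The event in question therefore lies in

$$B=\mathcal E_d\cap\Big\{c\,p_\theta L_\theta\le\sum_ip_iL_i\Big\}.$$

Lemma 1 with $u_\theta=c\,p_\theta$ and $u_i=p_i$ gives

$$c\,p_\theta\,\mathbb P_\theta(B)\ \le\ \sum_i\sqrt{c\,p_\theta p_i}\ e^{-d}\ =\ \sqrt c\;p_\theta S_\theta e^{-d}\ =\ c\,p_\theta\,\eta .$$

Hence $\mathbb P_\theta(B)\le\eta$. □

This completes the proof of the main theorem. The two remaining proofs concern the additional results.

*Proof of Corollary 1.* On the stated event, the first inequality of Theorem 1(i) gives $r\,p_\theta L_\theta\le\sum_i\kappa(\theta\to i)\,p_iL_i$, and $\prod_t\rho_t(i)\le e^{-d_i}$ for each rival. Apply Lemma 1 with $u_\theta=r\,p_\theta$ and $u_i=\kappa(\theta\to i)\,p_i$, and divide by $r\,p_\theta$. □

*Proof of Proposition 1.* Put $q_i=q\sqrt{p_i/p_\theta}/S_\theta$, so that $\sum_iq_i=q$. Take $d$ large enough that $\varepsilon_i=e^{-2d}/q_i<1$ for every rival, and choose $r$ with

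$$S_\theta^2e^{-2d}/\eta^2\ <\ r\ <\ S_\theta^2e^{-2d}/q^2 .$$

The game has one state and one simultaneous move. The partner has an action $0$ and two actions $i,i'$ for each rival $i$. The true type plays each $i$ with probability $q_i$ and otherwise plays $0$. Rival $i$ plays $i$ with probability $\varepsilon_i$ and otherwise plays $i'$. Then $\rho_1(i)=\sqrt{q_i\varepsilon_i}=e^{-d}$, so $\mathcal E_d$ always holds.

The ego may *wait*, for reward zero, or *go*. Going pays $-r/(1-q)$ against action $0$, zero against $i$, and $1/(1-\varepsilon_i)$ against $i'$. It is therefore worth $-r$ with the true type and $1$ with each rival. Hence $\mathrm{BR}(\tau_\theta)$ waits and $\bar\kappa_\theta=1$.

With probability $q$ the observed action is some $i$. Rival $i$ is then the only rival with positive likelihood, and

$$O_1=\frac{p_i\,\varepsilon_i}{p_\theta\,q_i}=\frac{S_\theta^2e^{-2d}}{q^2}>r .$$

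Going has posterior value $b_1(\theta)(O_1-r)>0$, so $\pi_b$ goes. Its regret is $r$, which exceeds $\bar\kappa_\theta S_\theta^2e^{-2d}/\eta^2$. □
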